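# Global convergence of a primal interior-point method under Hölder error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:**

This paper concerns the primal interior-point method of Lukšan, Stuchlý and Vlček for nonconvex inequality constrained problems with twice continuously differentiable data. Their convergence theorem requires linearly independent constraint gradients. We prove that a feasible cluster point of the iterates passing the barrier update test is a KKT point as soon as the distance to the feasible set is $o(v^{1/2})$ near that point, where $v$ is the constraint violation. This condition is strictly weaker than the linear error bound, it allows unbounded multiplier estimates, and $o$ cannot be replaced by $O$.

For subanalytic data, bounded iterates and a variant of the method with an additional acceptance test, we prove that the whole sequence has finite length and converges to a KKT point. Here one feasible cluster point must satisfy an error bound with exponent $\gamma>1/2$, and the gradient tolerance must be of order $\mu^\kappa$, where $\mu$ is the barrier parameter and $0<\kappa<\gamma/(2-\gamma)$. For the original tolerance this means $\gamma>2/3$. Polynomial examples show that, for rational $\gamma\in(1/2,1]$, the bound on $\kappa$ is exact for the class of descent sequences covered by the proof.

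**Keywords:**
Nonlinear programming, inequality constraints, interior-point methods, constraint qualifications, Hölder error bounds, Łojasiewicz inequality, global convergence.

## 1 Introduction

We study the problem

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad c_i(x)\le 0,\quad 1\le i\le m, \tag{1}$$

where $x\in R^n$, and iterative methods that generate a sequence $\{x_k\}_1^\infty$. The first of the following assumptions holds throughout. The other two are used only where stated.

**Assumption 1.** The functions $f,c_1,\dots,c_m$ belong to $C^2(R^n)$.

**Assumption 2.** The sequence $\{x_k\}_1^\infty$ is bounded.

**Assumption 3.** The functions $f,c_1,\dots,c_m$ are subanalytic (for example, real analytic or semialgebraic).

Let $\mathcal F$ be the feasible set, $A(x)=[\nabla c_1(x),\dots,\nabla c_m(x)]$, $c_i^+=\max(0,c_i)$ and

$$v(x)=\|c^+(x)\|,\qquad P(x)=\tfrac12 v^2(x),\qquad\text{so that}\quad \nabla P(x)=A(x)c^+(x).$$

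All vector norms are Euclidean. A point $x\in\mathcal F$ is a KKT point if some $u\in R^m$ satisfies

$$\nabla f(x)+A(x)u=0,\qquad u_i\ge0,\quad u_ic_i(x)=0,\quad 1\le i\le m. \tag{2}$$

Lukšan, Stuchlý and Vlček [16] eliminate the slack variables $s_i>0$ from the function

$$B(x,s;\mu)=f(x)-\mu\sum_{i=1}^m\log s_i+\frac1{2\mu}\sum_{i=1}^m(c_i(x)+s_i)^2 \tag{3}$$

and apply a trust-region method while $\mu\to0$. Their Theorem 1 shows that the KKT residuals tend to zero along a subsequence, provided that the limiting gradients of the active and violated constraints are linearly independent (LICQ). For bounded iterates this gives a KKT cluster point. We ask how far LICQ can be weakened, and when the whole sequence converges.

Our conditions concern a point $x^*\in\mathcal F$. The *error bound with exponent* $\gamma\in(0,1]$ holds at $x^*$ if

$$\operatorname{dist}(x,\mathcal F)\le C\,v(x)^\gamma\quad\text{for all } x \text{ near } x^*. \tag{4}$$

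LICQ and the Mangasarian–Fromovitz condition imply the linear error bound, $\gamma=1$ (see [17]). Any exponent $\gamma>1/2$ implies

$$\operatorname{dist}(x,\mathcal F)=o\big(v(x)^{1/2}\big)\quad\text{as } x\to x^*. \tag{5}$$

Theorem 1 shows that (5) is sufficient for a feasible limit of approximate stationary points of (3), with $\mu\to0$, to be a KKT point. It applies to the unmodified algorithm of [16]. The closest earlier result known to us is due to Andreani, Haeser, Prado and Secchin [4], who treat the safeguarded augmented Lagrangian method under the linear error bound (see also [13]). They prove that this bound is the weakest constraint qualification guaranteeing bounded multiplier estimates. To go below it, we need an argument that does not bound the multipliers.

Another line of work derives the KKT conditions from sequential optimality conditions [2], [5], [6], including one tailored to the augmented Lagrangian method [3]. The corresponding constraint qualifications postulate a continuity property of cones generated by the constraint gradients. We derive the required property from (5). Example 2 shows that neither the linear error bound nor approximate KKT conditions with sign and complementarity requirements give our conclusion.

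Theorem 2 and Corollary 1 concern the whole sequence, including all inner iterations. They require Assumptions 2 and 3 and an additional acceptance test. They give finite length if (4) holds with $\gamma>1/2$ at a single feasible cluster point and the gradient tolerance is of order $\mu^\kappa$ with $0<\kappa<\gamma/(2-\gamma)$. The reductions of $\mu$ may be arbitrarily large. Theorem 3 shows that this threshold is exact for rational $\gamma\in(1/2,1]$ within the class of sequences considered.

The use of the Łojasiewicz inequality for descent sequences of a fixed function comes from Absil, Mahony and Andrews [1]; see also [7]. Bolte and Pauwels [9] applied it to SQP methods under qualification conditions. Convergence of exact central paths is studied in [8] and [12], and cluster points of a related penalty-barrier method in [11]. Tao [18] proves whole-sequence convergence of a splitting method with a vanishing smoothing parameter by means of a lifted Kurdyka–Łojasiewicz framework. Lemma 5 below also uses the idea of lifting.

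Section 2 describes the barrier function and the algorithm. Section 3 specifies the steps and the update of $\mu$. Section 4 contains the convergence theorems. Section 5 gives examples showing their sharpness. No numerical experiments are reported. The letter $C$ denotes positive constants, independent of $k$ and $\mu$, which may change from line to line.

## 2 Description of the method

By Lemmas 1 and 2 of [16], function (3) has a unique minimizer $s(x;\mu)$ with respect to $s$. This minimizer and the multiplier estimates are

$$s_i(x;\mu)=\frac{\sqrt{c_i^2(x)+4\mu^2}-c_i(x)}2,\qquad u_i(x;\mu)=\frac{c_i(x)+s_i(x;\mu)}{\mu}. \tag{6}$$

The function $B(x;\mu)=B(x,s(x;\mu);\mu)$ is twice continuously differentiable in $x$, with gradient

$$g(x;\mu)=\nabla f(x)+A(x)u(x;\mu). \tag{7}$$

We first separate the part of $u(x;\mu)$ that can be unbounded.

**Lemma 1.** *One has $u_i(x;\mu)=c_i^+(x)/\mu+w_i(x;\mu)$, where*

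$$0<w_i(x;\mu)\le1,\qquad w_i(x;\mu)\,|c_i(x)|\le\mu. \tag{8}$$

*Consequently,*

$$g(x;\mu)=\nabla f(x)+\frac1\mu\nabla P(x)+A(x)w(x;\mu). \tag{9}$$

*For $x$ in a bounded set and $0<\mu\le1$,*

$$\|\nabla P(x)\|\le C\mu(1+\|g(x;\mu)\|),\qquad \Big|B(x;\mu)-f(x)-\frac{P(x)}\mu\Big|\le C\mu(1+|\log\mu|). \tag{10}$$

**Proof.** Formulas (6) give $w_i=2\mu/(\sqrt{c_i^2+4\mu^2}+|c_i|)$. This implies (8), (9) and the first inequality in (10). Since $s_i=\max(0,-c_i)+\mu w_i$, we have

$$\frac{\mu^2}{|c_i|+\mu}\le s_i\le|c_i|+\mu,$$

so $|\log s_i|\le C(1+|\log\mu|)$. Finally,

$$0\le\frac{(c_i+s_i)^2-(c_i^+)^2}{2\mu}=w_ic_i^++\frac\mu2w_i^2\le\frac32\mu .$$

These estimates give the second inequality in (10). □

Write $g_k=g(x_k;\mu_k)$, and let $H_k$ be a symmetric approximation of $\nabla^2B(x_k;\mu_k)$. The method uses the model and the ratio

$$Q_k(d)=g_k^Td+\tfrac12d^TH_kd,\qquad \rho_k=\frac{B(x_k+d_k;\mu_k)-B(x_k;\mu_k)}{Q_k(d_k)}. \tag{11}$$

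We omit the termination test, since we study infinite sequences.

**Algorithm 1.**

**Data:** Numbers $\underline\rho,\underline\beta,\tau\in(0,1)$, $0<\underline\sigma\le1/2$, $0<\sigma\le\underline\rho\,\underline\sigma$ and $\overline\Delta>0$. A sequence $\{\eta_k\}$ and a tolerance function $\varepsilon(\mu)$ as in Section 3.

**Step 1:** *Initiation.* Choose $x_1\in R^n$, $\mu_1>0$ and $0<\Delta_1\le\overline\Delta$. Set $k:=1$.

**Step 2:** *Gradient evaluation.* Compute $g_k$ by (6) and (7). If $g_k=0$, set $x_{k+1}:=x_k$, $\Delta_{k+1}:=\Delta_k$ and go to Step 6.

**Step 3:** *Direction determination.* Find $d_k$ satisfying (12) and compute $\rho_k$.

**Step 4:** *Acceptance.* If the choice $x_{k+1}=x_k+d_k$ would violate (13), reset $\rho_k:=0$. Set $x_{k+1}:=x_k+d_k$ if $\rho_k>0$, and $x_{k+1}:=x_k$ otherwise.

**Step 5:** *Trust-region update.* If $\rho_k<\underline\rho$, set $\Delta_{k+1}:=\underline\beta\Delta_k$. Otherwise choose $\Delta_{k+1}\in[\Delta_k,\overline\Delta]$.

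**Step 6:** *Barrier parameter update.* Choose $\mu_{k+1}$ according to (15), increase $k$ by one and return to Step 2.

Apart from allowing more freedom in the parameters, this algorithm differs from that of [16] in two respects. It contains test (13), and it examines the update of $\mu$ in every iteration rather than only when $\rho_k\ge\underline\rho$. Neither change is needed for Theorem 1.

## 3 Implementation details

The direction must satisfy the usual conditions

$$\|d_k\|\le\Delta_k,\qquad -Q_k(d_k)\ge\underline\sigma\|g_k\|\min\big(\Delta_k,\|g_k\|/\|H_k\|\big). \tag{12}$$

They hold for every step in the trust region that reduces the model at least as much as the Cauchy step (see [10]). We require that the matrices $H_k$ stay bounded as long as $\mu_k$ is constant and $x_k$ is bounded. Exact Hessian matrices have this property.

The additional acceptance test is

$$B(x_k;\mu_k)-B(x_{k+1};\mu_k)\ge\sigma\,\ell_k\max\big(\|g_k\|,\varepsilon(\mu_k),\ell_k\big),\qquad \ell_k=\max(0,\|x_{k+1}-x_k\|-\eta_k), \tag{13}$$

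where

$$\eta_k\ge0,\qquad \sum_{k=1}^\infty\eta_k^\delta<\infty\quad\text{for every }\delta>0. \tag{14}$$

One may take $\eta_k=0$ or $\eta_k=\overline\Delta\exp(-\sqrt k)$. The test is a variant of the strong descent condition of [1]. It needs no extra function evaluations, and it never rejects a decreasing step of length at most $\eta_k$.

The tolerance $\varepsilon(\mu)$ is positive and tends to zero as $\mu\to0$. We put $K=\{k:\|g_k\|\le\varepsilon(\mu_k)\}$ and require

$$\mu_{k+1}=\mu_k\quad\text{if } k\notin K,\qquad 0<\mu_{k+1}\le\tau\mu_k\quad\text{if }k\in K. \tag{15}$$

The main example, for a given $\kappa>0$, is

$$\varepsilon(\mu)=(\tau\mu)^\kappa,\qquad \mu_{k+1}=\|g_k\|^{1/\kappa}\quad\text{for }k\in K, \tag{16}$$

with $\mu_{k+1}=\tau\mu_k$ if $g_k=0$. Rule (29) of [16] corresponds to $\kappa=1/2$.

## 4 Global convergence

All computations are assumed to be exact. We begin with the standard trust-region argument.

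**Lemma 2.** *Let Algorithm 1 generate a sequence satisfying Assumption 2. Then (13) holds for all $k$ and the set $K$ is infinite. Hence $\mu_k\to0$, and $g_k\to0$ along $K$.*

**Proof.** Accepted steps satisfy (13) by construction, and null steps satisfy it trivially. Suppose that $\mu_k=\mu$ and $\|g_k\|>\varepsilon(\mu)$ for all $k\ge l$. For these $k$, the actual and the predicted decrease differ by at most $C\Delta_k^2$. By (12), there is $0<\underline\Delta\le\varepsilon(\mu)$ such that $\Delta_k\le\underline\Delta$ implies

$$B(x_k;\mu)-B(x_k+d_k;\mu)\ge-\underline\rho\,Q_k(d_k)\ge\underline\rho\,\underline\sigma\|g_k\|\Delta_k.$$

Such a step passes (13), and the radius is not reduced. Thus $\Delta_k\ge\min(\Delta_l,\underline\beta\,\underline\Delta)$ for $k\ge l$, and infinitely many steps are accepted with $\rho_k\ge\underline\rho$. By (12), each of them reduces $B(\cdot;\mu)$ by at least a fixed positive amount. This is impossible on a bounded set. □

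In the next two lemmas, $x^*\in\mathcal F$, $e=(1,\dots,1)^T$, and $\overline G\ge1$ is a constant such that

$$|c_i(x+h)-c_i(x)-\nabla c_i(x)^Th|\le\overline G\|h\|^2,\quad 1\le i\le m, \tag{17}$$

for $x$ and $x+h$ near $x^*$. For the linear error bound, inequality (19) below is known from [4].

**Lemma 3.** *If (5) holds, then*

$$v(x)^{3/2}=o(\|\nabla P(x)\|)\quad\text{as }x\to x^*. \tag{18}$$

*If (4) holds with $\gamma>1/2$, then*

$$|P(x)-P(x^*)|^{1-\gamma/2}\le C\|\nabla P(x)\|\quad\text{for all }x\text{ near }x^*. \tag{19}$$

**Proof.** Let $x\notin\mathcal F$ be near $x^*$, let $y$ be a nearest feasible point, and put $r=\|y-x\|\le\|x-x^*\|$. By (17),

$$0\ge c^+(x)^Tc(y)\ge v^2(x)-\|\nabla P(x)\|\,r-\sqrt m\,\overline G\,v(x)\,r^2 .$$

Condition (5) gives $\sqrt m\,\overline Gr^2\le v(x)/2$ near $x^*$. Therefore $v^2(x)\le2r\|\nabla P(x)\|$, and both assertions follow. □

The following lemma is the main step towards Theorem 1. It transfers a linearized feasible direction from $x^*$ to nearby infeasible points, at the scale $\sqrt{v}$. This scale can be much smaller than the distance to $x^*$.

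**Lemma 4.** *Let (5) hold, $x_k\to x^*$ and $v_k=v(x_k)>0$. Let $d$ be a unit vector such that*

$$\nabla c_i(x^*)^Td\le0\quad\text{whenever}\quad c_i(x^*)=0. \tag{20}$$

*Then there are vectors $\tilde d_k\to d$ such that, for all large $k$,*

$$c(x_k)+\sqrt{v_k}\,A(x_k)^T\tilde d_k\le4\overline Gv_ke. \tag{21}$$

**Proof.** (a) Put $\underline t_k=\sqrt{v_k}$ and $\overline t_k=\|x_k-x^*\|^{1/3}$. Since $v_k\le C\|x_k-x^*\|$, we have $\underline t_k\le\overline t_k$ for large $k$. For $t\in[\underline t_k,\overline t_k]$ define the polyhedron

$$\Pi_k(t)=\{h\in R^n:\ c(x_k)+tA(x_k)^Th\le4\overline Gt^2e\}.$$

It contains the origin, because $c_i(x_k)\le v_k\le t^2$. Hence the projection $h_k(t)$ of $d$ onto $\Pi_k(t)$ satisfies $\|h_k(t)\|\le1$. Let $\phi_k(t)=\|h_k(t)-d\|$. It suffices to prove $\phi_k(\underline t_k)\to0$, since we can then take $\tilde d_k=h_k(\underline t_k)$.

If $c_i(x^*)=0$, then (20) gives $c_i(x_k)+\overline t_k\nabla c_i(x_k)^Td\le C\overline t_k^{\,3}$. If $c_i(x^*)<0$, the left-hand side is negative for large $k$. Thus $d\in\Pi_k(\overline t_k)$ and $\phi_k(\overline t_k)=0$ for large $k$.

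(b) We show that there are positive numbers $\delta_k\to0$ such that, for large $k$,

$$\phi_k(t')\le\phi_k(t)+\delta_k\quad\text{whenever}\quad \underline t_k\le t'\le t\le\min(2t',\overline t_k). \tag{22}$$

Let $h=h_k(t)$. The vector $c(x_k)+t'A(x_k)^Th$ is a convex combination of $c(x_k)$ and $c(x_k)+tA(x_k)^Th$, so its components do not exceed $4\overline Gt^2$. By (17),

$$c_i(x_k+t'h)\le17\,\overline G\,t'^2,\quad 1\le i\le m.$$

The point $x_k+t'h$ lies within distance $\|x_k-x^*\|+\overline t_k$ of $x^*$. Hence (5) provides $h'$ with $x_k+t'h'\in\mathcal F$ and $\|h'-h\|\le\delta_k$, where $\delta_k\to0$ does not depend on $t$ and $t'$. For large $k$ we have $\|h'\|\le2$, and (17) gives $h'\in\Pi_k(t')$. This proves (22).

(c) Let $J$ be the set of inequalities of $\Pi_k(t)$ that are active at $h_k(t)$. Then $h_k(t)$ is also the projection of $d$ onto the affine set

$$\{h:\ \nabla c_i(x_k)^Th=4\overline Gt-c_i(x_k)/t,\ i\in J\}.$$

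Expressing this projection by a pseudoinverse, we obtain

$$h_k(t)=b_0+t\,b_1+t^{-1}b_2, \tag{23}$$

where the vectors $b_0,b_1,b_2$ depend only on $k$ and $J$. There are at most $2^m$ possible sets $J$.

(d) Suppose that $\phi_k(\underline t_k)\ge\delta>0$ along a subsequence. Fix levels $0<l_1<\dots<l_L<\delta$, where $L=3\cdot2^m+1$. Run through the grid $\max(\underline t_k,2^{-i}\overline t_k)$, $i=0,1,\dots$, and let $t_{k,j}$ be the first grid point at which $\phi_k\ge l_j$. By (a) and (22),

$$l_j\le\phi_k(t_{k,j})\le l_j+\delta_k. \tag{24}$$

By (22) and (24), the number of grid steps from $t_{k,j}$ to $t_{k,j+1}$ tends to infinity. Hence $t_{k,j+1}/t_{k,j}\to0$.

For each $k$, four of the points $t_{k,j}$ have the same set $J$. Passing to a further subsequence, we may assume that they belong to the same four levels for all $k$. Denote them by $t_1>t_2>t_3>t_4$, omitting the index $k$. By (23),

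$$h_k(t_j)=b_0+\frac{t_j}{t_1}\,(t_1b_1)+\frac{t_4}{t_j}\,(b_2/t_4),\quad 1\le j\le4.$$

The four rows of coefficients tend to $(1,1,0)$, $(1,0,0)$, $(1,0,0)$ and $(1,0,1)$. The first, second and fourth limits are linearly independent, and $\|h_k(t_j)\|\le1$. Therefore $b_0$, $t_1b_1$ and $b_2/t_4$ are bounded. The second and third limits coincide, so $h_k(t_2)-h_k(t_3)\to0$. But (24) shows that $\phi_k(t_2)$ and $\phi_k(t_3)$ tend to different levels, which is a contradiction. □

**Theorem 1.** *Let Assumption 1 hold, and suppose that, along some infinite set of indices,*

$$x_k\to x^*,\qquad\mu_k\to0,\qquad g(x_k;\mu_k)\to0.$$

*Then $\nabla P(x^*)=0$. If $x^*$ is feasible and satisfies (5), in particular if it satisfies (4) with $\gamma>1/2$, then $x^*$ is a KKT point.*

**Proof.** (a) All limits are taken along the given set of indices. By (10), $\|\nabla P(x_k)\|\le C\mu_k$, which proves the first assertion.

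(b) Let $x^*\in\mathcal F$ satisfy (5), and let $d$ be a unit vector satisfying (20). We claim that

$$\limsup\ \frac1{\mu_k}\nabla P(x_k)^Td\le0. \tag{25}$$

Feasible points $x_k$ have $\nabla P(x_k)=0$, so we may assume that $v_k>0$. Multiplying (21) by $c^+(x_k)^T$ gives

$$v_k^2+\sqrt{v_k}\,\nabla P(x_k)^T\tilde d_k\le4\sqrt m\,\overline Gv_k^2.$$

By (18),

$$\nabla P(x_k)^Td\le4\sqrt m\,\overline Gv_k^{3/2}+\|\nabla P(x_k)\|\,\|d-\tilde d_k\|=o(\|\nabla P(x_k)\|).$$

Together with (a), this proves (25).

(c) If $c_i(x^*)<0$, then $w_i(x_k;\mu_k)\to0$ by (8). If $c_i(x^*)=0$, we use $0<w_i\le1$ and (20). In both cases,

$$\limsup\ w_i(x_k;\mu_k)\nabla c_i(x_k)^Td\le0.$$

Multiplying (9) by $d^T$ and using (25), we obtain $\nabla f(x^*)^Td\ge0$. This holds for every $d$ satisfying (20), so the Farkas lemma yields (2). □

**Remark 1.** By Lemma 2, Theorem 1 applies to every cluster point of $\{x_k\}_K$ in a bounded run of Algorithm 1. It applies equally to cluster points of the subsequence supplied by Lemma 5 of [16] for the original algorithm. If the gradients $\nabla c_i(x^*)$ with $c_i(x^*)\ge0$ are linearly independent, then $\nabla P(x^*)=0$ forces feasibility, and (4) holds with $\gamma=1$. In this case (19) and (10) give $v(x_k)\le C\mu_k$ along the subsequence, so the multiplier estimates are bounded there. We thus recover Corollary 1 of [16].

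**Remark 2.** The proof uses only the representation $u_i=c_i^+/\mu+w_i$, where $w_i$ is nonnegative, bounded, and tends to zero for inactive constraints. The estimates $u_i=\max(0,\bar u_i+c_i/\mu)$ with bounded $\bar u_i\ge0$ have this form when $\mu\to0$. Hence Theorem 1 also holds for the quadratic penalty and safeguarded augmented Lagrangian functions.

We turn to the whole sequence. A continuous subanalytic function on $R^n$, restricted to a ball, is globally subanalytic. This class contains the semialgebraic functions and is closed under arithmetic operations and composition. We use the following inequality of Kurdyka and Parusiński [15]; see also [14]. It does not require the function to extend to the boundary of its domain.

**Proposition 1.** *Let $\Omega$ be a bounded open set and $\Psi:\Omega\to R$ a globally subanalytic $C^1$ function. There are $C>0$, $0<\delta\le1$ and $\vartheta\in[1/2,1)$ such that $|\Psi|^\vartheta\le C\|\nabla\Psi\|$ at all points of $\Omega$ where $|\Psi|<\delta$.*

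The exponent $\vartheta$ can always be increased within $[1/2,1)$. Under Assumption 3, the proposition shows that every point $x^*$, feasible or not, satisfies (19) with some $\gamma\in(0,1]$. For a given $x^*$ we write

$$F(x)=f(x)-f(x^*),\qquad D(x)=P(x)-P(x^*),\qquad E(x;\mu)=B(x;\mu)-f(x^*)-\frac{P(x^*)}\mu .$$

By (10), for $x$ in a bounded set and $\mu\le1$,

$$|E(x;\mu)-F(x)-D(x)/\mu|\le C\mu(1+|\log\mu|). \tag{26}$$

**Lemma 5.** *Let Assumption 3 hold, let $x^*$ satisfy (19) with $\gamma\in(0,1]$, and let $0<\kappa<\gamma/(2-\gamma)$. There are $r>0$ and $\vartheta\in[1/2,1)$ such that*

$$|E(x;\mu)|^\vartheta\le C(\|g(x;\mu)\|+\mu^\kappa)$$

*whenever $\|x-x^*\|<r$, $0<\mu<r$ and $\|g(x;\mu)\|\le1$.*

**Proof.** Put $\alpha=\gamma/(2-\gamma)\le1$ and choose an integer $q\ge2$ with $\alpha-1/q\ge\kappa$. Consider the globally subanalytic $C^1$ function

$$\Psi(x,t,z)=F(x)+\frac{D(x)}{t^q}+\sum_{i=1}^mz_i^qc_i(x)$$

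on the set $\|x-x^*\|<1$, $0<t<1$, $0<z_i<2$. Let $\delta$ and $\vartheta$ be given by Proposition 1, with $\vartheta>\kappa$.

Let $x$ and $\mu$ be as in the statement, with $r$ small. By (10) and (19), $|D(x)|/\mu\le C\mu^\alpha$. Take $t=\mu^{1/q}$ and $z_i=w_i(x;\mu)^{1/q}$. Then $\nabla_x\Psi=g(x;\mu)$ by (9), and using (8),

$$\Big|\frac{\partial\Psi}{\partial t}\Big|=\frac{q|D(x)|}{\mu^{1+1/q}}\le C\mu^\kappa,\qquad \Big|\frac{\partial\Psi}{\partial z_i}\Big|=q\,(w_i|c_i|)^{1-1/q}|c_i|^{1/q}\le C\mu^\kappa .$$

Moreover, $|\Psi|\le C(r+r^\alpha)<\delta$ for small $r$. Hence $|\Psi|^\vartheta\le C(\|g(x;\mu)\|+\mu^\kappa)$. By (8), (26) and $\vartheta>\kappa$, we also have $|E(x;\mu)-\Psi|^\vartheta\le C\mu^\kappa$. Adding these two inequalities proves the lemma. □

A large reduction of $\mu$ can increase $E$ enormously. The next lemma shows that this increase is removed by steps of small total length. We write $E_k=E(x_k;\mu_k)$ and $E_k^+=E(x_{k+1};\mu_k)$. By (13), $E_k^+\le E_k$, and $E_{k+1}=E_k^+$ for $k\notin K$.

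**Lemma 6.** *Let Assumptions 2 and 3 and conditions (13)–(15) hold, let $K$ be infinite, and let $x^*$ be a cluster point of $\{x_k\}_1^\infty$. There is an infinite index set $N_1$ with the following properties, where $k'$ denotes the successor of $k$ in $N_1$.*

*(i) $\sum_{k\notin N_1}\|x_{k+1}-x_k\|<\infty$.*

*(ii) $E_{k'}\le E_k^++C\xi_k$ for $k\in N_1$, where $\xi_k\ge0$ and $\sum_k\xi_k^\delta<\infty$ for every $\delta\in(0,1]$.*

*(iii) The point $x^*$ is a cluster point of $\{x_k\}_{N_1}$, and $E_k\to0$, $E_k^+\to0$ along $N_1$.*

**Proof.** We may discard finitely many iterations. In particular, we assume that $\mu_k\le1$ and $\varepsilon(\mu_k)\le1$.

(a) By (26), $|\mu E(x;\mu)-D(x)|\le C\mu$ on a ball containing the iterates. Hence $\mu_{k+1}E_{k+1}\le\mu_kE_k$ for $k\notin K$, and $\mu_{k+1}E_{k+1}\le\mu_kE_k+C\mu_k$ for $k\in K$. Since $\sum_{j\in K,\,j\ge k}\mu_j\le\mu_k/(1-\tau)$, we obtain

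$$D(x_l)\le D(x_k)+C\mu_k\quad\text{for all } l\ge k. \tag{27}$$

Letting $x_l$ tend to $x^*$ along a subsequence gives $D(x_k)\ge-C\mu_k$, so $\{E_k\}$ is bounded below. Letting $x_k$ tend to $x^*$ along a subsequence gives $\limsup_l D(x_l)\le0$. Thus $D(x_k)\to0$.

Apply Proposition 1 to $D$ on an open ball containing the iterates. After discarding further iterations, we have $1\in K$, $|D(x_k)|\le1$ and, by (10),

$$|D(x_k)|^\theta\le C\mu_k(1+\|g_k\|) \tag{28}$$

for some $\theta\in[1/2,1)$. Put $\nu=(1-\theta)/2$ and

$$N_1=\{k:\|g_k\|\le\mu_k^{-\nu}\}\supset K.$$

Since $(1-\nu)/\theta\ge1+\nu$, inequalities (28) and (26) imply

$$|D(x_k)|\le C\mu_k^{1+\nu},\qquad|E_k-F(x_k)|\le C\mu_k^\nu,\qquad k\in N_1. \tag{29}$$

(b) Let $p<q$ be consecutive elements of $K$, and let $\mu$ be the common value of $\mu_k$ for $p<k\le q$. Define

$$\xi_p=\mu_p^\nu+\sum_{p<k<q}\eta_k,$$

and put $\xi_k=0$ for $k\notin K$. These numbers have the summability stated in (ii), by (14) and (15).

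Choose $C_0$ such that $Y_k=E_k+C_0\ge1$ for all $k$. Let $p<k<q$ and $k\notin N_1$. Using (26), (28), $1-\nu\ge\theta$ and $\mu^\nu\|g_k\|>1$, we get

$$Y_k^{1-\nu}\le\mu^{\nu-1}|D(x_k)|^\theta+C\le C\mu^\nu\|g_k\|.$$

By (13) and the concavity of $Y\mapsto Y^\nu$,

$$\ell_k\le C\mu^\nu\,\frac{Y_k-Y_{k+1}}{Y_k^{1-\nu}}\le C\mu^\nu(Y_k^\nu-Y_{k+1}^\nu).$$

The numbers $Y_{p+1},\dots,Y_q$ are nonincreasing. Also $\mu Y_{p+1}\le D(x_{p+1})+C\mu\le C\mu_p$ by (27) and (29). Summation gives

$$\sum_{p<k<q,\ k\notin N_1}\|x_{k+1}-x_k\|\le C\xi_p, \tag{30}$$

which proves (i).

(c) If $k\in N_1\setminus K$, the barrier parameter is constant from $k$ to $k'$, so $E_{k'}\le E_k^+$. Now let $k=p\in K$, with the notation of (b). Then $p<p'\le q$, and (30) gives $\|x_{p'}-x_{p+1}\|\le C\xi_p$. By (29),

$$|E_{p'}-F(x_{p+1})|\le C\xi_p. \tag{31}$$

Since $E_{p+1}\ge E_{p'}$, inequalities (26) and (31) give $D(x_{p+1})/\mu\ge-C\xi_p$. Because $\mu\le\mu_p$, also $D(x_{p+1})/\mu_p\ge-C\xi_p$. Now (26) yields $E_p^+\ge F(x_{p+1})-C\xi_p$, which together with (31) proves (ii).

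(d) By (ii) and the lower bound in (a), $E_k$ converges along $N_1$. By (i), $x^*$ is a cluster point of $\{x_k\}_{N_1}$, so the limit is zero by (29). Finally, $E_{k'}-C\xi_k\le E_k^+\le E_k$ shows that $E_k^+\to0$ along $N_1$. □

**Theorem 2.** *Let Assumptions 1–3 hold. Let the sequences $\{x_k\}$ and $\{\mu_k\}$ satisfy (13)–(15) with some $\sigma>0$ and with $K$ infinite, as is the case for Algorithm 1. Suppose that one cluster point $x^*$, feasible or not, satisfies (19) with $\gamma\in(0,1]$, and that*

$$\mu^\kappa=O(\varepsilon(\mu))\ \text{ as }\mu\to0\qquad\text{for some}\quad 0<\kappa<\frac\gamma{2-\gamma}.$$

*Then $\sum_{k=1}^\infty\|x_{k+1}-x_k\|<\infty$ and $x_k\to x^*$.*

**Proof.** (a) Take $r$ and $\vartheta$ from Lemma 5, and $N_1$ from Lemma 6. The function $\varphi(t)=\operatorname{sign}(t)|t|^{1-\vartheta}$ is increasing and satisfies $|\varphi(t)-\varphi(t')|\le2|t-t'|^{1-\vartheta}$.

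Let $k\in N_1$ be so large that $\mu_k<r$, $|E_k|\le1$ and $\delta_k=E_k-E_k^+\le1$. Suppose that $\|x_k-x^*\|<r$. Then

$$|E_k|^\vartheta\le C\max(\|g_k\|,\varepsilon(\mu_k)).$$

This follows from Lemma 5 if $\|g_k\|\le1$, and is trivial otherwise. Hence (13) gives both $\ell_k|E_k|^\vartheta\le C\delta_k$ and $\ell_k\le C\delta_k^{1/2}$. Since $\vartheta\ge1/2$,

$$\ell_k(|E_k|+\delta_k)^\vartheta\le\ell_k|E_k|^\vartheta+\ell_k\delta_k^{1/2}\le C\delta_k .$$

If $\delta_k>0$, then $\varphi'\ge(1-\vartheta)(|E_k|+\delta_k)^{-\vartheta}$ almost everywhere on $[E_k^+,E_k]$. Therefore

$$\ell_k\le C_1\big(\varphi(E_k)-\varphi(E_k^+)\big)$$

with a fixed constant $C_1$. This also holds if $\delta_k=0$, since then $\ell_k=0$. Using Lemma 6(ii), we obtain

$$\sum_{j=k}^{k'-1}\|x_{j+1}-x_j\|\le C_1\big(\varphi(E_k)-\varphi(E_{k'})\big)+\zeta_k, \tag{32}$$

where

$$\zeta_k=C\xi_k^{1-\vartheta}+\eta_k+\sum_{k<j<k'}\|x_{j+1}-x_j\|.$$

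By Lemma 6, $\sum_{k\in N_1}\zeta_k<\infty$.

(b) By Lemma 6(iii), there is an arbitrarily large $l\in N_1$ such that

$$\|x_l-x^*\|+2C_1\sup_{k\in N_1,\,k\ge l}|\varphi(E_k)|+\sum_{k\in N_1,\,k\ge l}\zeta_k<r.$$

Summing (32) from $l$ shows by induction that $\|x_k-x^*\|<r$ for all $k\in N_1$, $k\ge l$. Thus (32) holds for all these $k$, and the total length is finite. The sequence therefore converges, and its limit is the cluster point $x^*$. □

**Corollary 1.** *Let Assumptions 1–3 hold for a sequence generated by Algorithm 1.*

*(a) Let rule (16) be used, and let one feasible cluster point satisfy (4) with*

$$\gamma>\max\Big(\frac12,\ \frac{2\kappa}{1+\kappa}\Big).$$

*Then the sequence has finite length and converges to a KKT point. For the original value $\kappa=1/2$ the condition is $\gamma>2/3$. For $\kappa\le1/3$ it is $\gamma>1/2$.*

*(b) If $\varepsilon(\mu)=1/(1+|\log\mu|)$, then the sequence has finite length and converges to a stationary point of $P$. The limit is a KKT point if it is feasible and satisfies (5).*

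**Proof.** In case (a), Lemma 3 gives (19), and $\gamma>2\kappa/(1+\kappa)$ is equivalent to $\kappa<\gamma/(2-\gamma)$. In case (b), Proposition 1 gives (19) with some $\gamma$ at any cluster point, and $\mu^\kappa=O(\varepsilon(\mu))$ for every $\kappa>0$. In both cases, apply Theorem 2 and then Theorem 1 along $K$. □

## 5 Examples

**Example 1.** *Condition (5) cannot be replaced by $\operatorname{dist}(x,\mathcal F)\le\delta\,v(x)^{1/2}$ for any fixed $\delta>0$.* Take $n=m=1$, $f(x)=(x+1)^2$ and $c_1(x)=x^2/\delta^2$. This bound then holds with equality. We have

$$g(x;\mu)=2(x+1)+2u_1(x;\mu)\,x/\delta^2,\qquad u_1(x;\mu)>0.$$

Thus $g(\cdot;\mu)$ has a zero for every $\mu$, and $|g|\le1$ implies $-3/2\le x\le0$. By the first assertion of Theorem 1, every sequence with $\mu_k\to0$ and $g_k\to0$ converges to the only stationary point of $P$, the origin. The origin is feasible but is not a KKT point.

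The remaining examples use the inequality

$$\max(0,t-\xi)\le2\max(0,-\xi)+2\max\big(0,t^\beta(t-\xi)\big)^{1/(1+\beta)},\qquad t\ge0,\ \beta\ge0. \tag{33}$$

It is obvious for $\xi\ge t$ and for $\xi\le-t$. For $|\xi|<t$ it follows from $t-\xi\le2t$.

**Example 2.** *Theorem 1 follows neither from the linear error bound nor from the usual approximate KKT conditions.* For $x=(y_1,\dots,y_5)$, let $f=-y_5$ and

$$c_1=y_1^2(y_1^4-y_2),\qquad c_2=-y_2,\qquad c_{3,4}=\pm y_3,\qquad c_{5,6}=y_3y_5\pm y_4 .$$

Replacing $y_2$ by $\max(y_2,y_1^4)$, and $y_3$ and $y_4$ by zero, gives a feasible point. We have $|y_3|\le v$ and $|y_4|\le v+|y_3y_5|$. Together with (33) for $t=y_1^4$ and $\beta=1/2$, this proves (4) at the origin with $\gamma=2/3$. No larger exponent is possible, since at $(s,0,0,0,0)$ with small $s>0$ one has $v=s^6$ and $\operatorname{dist}(x,\mathcal F)\ge(s/2)^4$.

The origin is not a KKT point, because all vectors $\nabla c_i(0)$ have zero fifth component. By Theorem 1, it is not a limit of points with $\mu_k\to0$ and $g_k\to0$.

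Now consider the points $(0,0,s,0,s^2)$, $s\downarrow0$, with $u_5=u_6=1/(2s)$ and all other multipliers zero. They satisfy $\nabla f+Au\to0$ and $u_ic_i\to0$, and $u_i>0$ only where $c_i>0$. Hence approximate stationarity, even with complementarity and sign requirements as in [6] and [2], does not exclude the origin.

The last result shows that the strict inequality for $\kappa$ in Theorem 2 cannot be relaxed. It concerns the class of sequences in that theorem. It makes no assertion about a particular trust-region subproblem solver.

**Theorem 3.** *Let $\gamma\in(1/2,1]$ be rational, $\kappa\ge\gamma/(2-\gamma)$ and $0<\tau<1$. There exist a polynomial problem (1) with $n=4$ and $m=2$, a number $\sigma>0$, and sequences satisfying (13), (15) and (16) with $\eta_k=0$ and $K$ infinite, such that $\{x_k\}_1^\infty$ is bounded but does not converge. All its cluster points are feasible and satisfy (4) and (19) with exponent $\gamma$.*

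**Proof.** (a) *The problem.* Write $\gamma=q/p$ with positive integers $p\ge q$, and put

$$\beta=\frac1\gamma-1,\qquad\alpha=\frac{\gamma}{2-\gamma}=\frac1{1+2\beta},\qquad T_0=\frac{\tau^\alpha}2 .$$

For $x=(z,y_1,y_2,\xi)$ let $t=\|y\|^{2q}$ and

$$f=\xi-\|y\|^{2q-2}\big(b(z)y_1^2+b(-z)y_2^2\big),\qquad c_1=t^\beta(t-\xi),\qquad c_2=-\xi,$$

where

$$b(z)=b_0-\frac{4(z-\zeta)^2}{T_0\zeta}.$$

The constant $b_0$ and the small number $\zeta>0$ are fixed below. Since $t^\beta=\|y\|^{2(p-q)}$, the data are polynomials. Replacing $\xi$ by $\max(\xi,t)$ gives a feasible point. By (33) and Lemma 3, (4) and (19) hold at every point $(z,0,0,0)$.

If $\psi$ is the polar angle of $y$, then $f=\xi-t\,\tilde b$, where $\tilde b=b(z)\cos^2\psi+b(-z)\sin^2\psi$. For $|z|\le\zeta$,

$$|\tilde b-b_0|\le16\zeta/T_0,\qquad|\partial\tilde b/\partial\psi|\le16\zeta/T_0,\qquad|\partial\tilde b/\partial z|\le16/T_0. \tag{34}$$

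(b) *Scaling.* Put $t=\mu^\alpha T$, $\xi=\mu X$, $\lambda=\mu^{1-\alpha}$ and $\omega(s)=(s+\sqrt{s^2+4})/2$. The function $\omega$ is positive, $\omega'>0$ and $\omega(0)=1$. By (6), $u_i=\omega(c_i/\mu)$. Hence $u_2=\omega(-X)$ and

$$U=t^\beta u_1=\tfrac12T^\beta\big(S+\sqrt{S^2+4\lambda}\big),\qquad\text{where}\quad S=T^\beta(T-\lambda X).$$

In the coordinates $(z,\psi,t,\xi)$ we have

$$B_\xi=1-U-\omega(-X),\qquad B_t=U\Big(1+\beta-\frac{\beta\lambda X}T\Big)-\tilde b,\qquad B_\psi=-t\,\tilde b_\psi,\qquad B_z=-t\,\tilde b_z, \tag{35}$$

where subscripts denote partial derivatives. As $\mu\to0$, $\lambda$ tends to $\lambda_0$, where $\lambda_0=0$ if $\beta>0$ and $\lambda_0=1$ if $\beta=0$. At $\lambda=\lambda_0$ we have $U=T^{1+2\beta}$ in the first case and $U=\omega(T-X)$ in the second.

Let $T\in[T_0/2,3/4]$. At $\lambda=\lambda_0$, the function $B_\xi$ has a positive derivative in $X$ and exactly one zero. By the implicit function theorem, this zero extends to a smooth function $X(T,\lambda)$ for $\lambda$ near $\lambda_0$. Denote the surface $X=X(T,\lambda)$ by $\Sigma_\mu$. On this surface

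$$B_\xi=0,\qquad B_t=h(T,\lambda)-\tilde b$$

with a smooth function $h$. We claim that

$$\frac{\partial h}{\partial T}(T,\lambda_0)>0,\qquad X(T_0,\lambda_0)/\tau\ne X(1/2,\lambda_0). \tag{36}$$

If $\beta>0$, put $s=T^{1+2\beta}$. At $\lambda=\lambda_0$ we then have $h=(1+\beta)s$ and $X=s(2-s)/(1-s)$. The values of $s$ at $T_0$ and at $1/2$ have ratio $\tau$, and $(2-s)/(1-s)$ is strictly increasing. This gives (36).

If $\beta=0$, then $\omega(T-X)+\omega(-X)=1$. Differentiation gives $\partial X/\partial T>0$, so $h=1-\omega(-X)$ has a positive derivative. Both arguments of $\omega$ are negative, so dividing $T$ and $X$ by $\tau$ makes the sum smaller than one. This gives (36) again.

Set $b_0=h(T_0,\lambda_0)$. We choose first $\zeta$ and then the initial value of $\mu$ sufficiently small. For $|z|\le\zeta$, the equation $h(T,\lambda)=b(z)$ then has a solution $T=T^*(z)$. It is as close to $T_0$ as we wish, and $|dT^*/dz|\le C$. Moreover, since $T\ge T_0/2$,

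$$-B_z\ge2\mu^\alpha>\varepsilon(\mu)\qquad\text{if }\ \psi=0,\ \ -\zeta\le z\le\zeta/2. \tag{37}$$

(c) *One stage.* Call a compact smooth arc *admissible* if it has the following two properties. First, the derivative of $B(\cdot;\mu)$ with respect to arc length is at most $-2\sigma\|g\|$. Second, $\|g\|>\varepsilon(\mu)$, except that equality is allowed at the final point. By uniform continuity, a sufficiently fine subdivision of such an arc gives steps satisfying (13) with $\eta_k=0$. All constants below are independent of $\mu$, so a single small $\sigma$ serves for all stages.

A stage with parameter $\mu$ starts at a point of $\Sigma_{\mu/\tau}$ with $\psi=\pi/2$, $z=z_0\in[-\zeta,-\zeta/2]$ and $B_t(\cdot;\mu/\tau)=0$. In the scaling for $\mu$, its coordinates $(T,X)$ are close to $(1/2,\,X(T_0,\lambda_0)/\tau)$. Put $\varrho=\mu^{\alpha/(2q)}$, which is the order of $\|y\|$, and $T_1=(T_0+1/2)/2$. The radial component of $g$ in the $y$-plane is $2qtB_t/\|y\|$, and the angular component is $B_\psi/\|y\|$. The stage has four parts, of which the last three lie on $\Sigma_\mu$.

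1. Change only $\xi$, in one step, to reach $\Sigma_\mu$. By (35) and (36), $1/C\le\|g\|\le C$ at the initial point, the step has length at most $C\mu$, and $B$ decreases by $\mu\,|\int B_\xi\,dX|\ge\mu/C$. Thus $\|g\|>\varepsilon(\mu)$ and (13) holds.

2. Keep $z$ fixed. Move $\psi$ to $0$ and $T$ to $T_1$, linearly in a parameter $s\in[0,1]$. Here $B_t\ge1/C$ and $dT/ds\le-1/C$, with constants independent of small $\zeta$. By (34) and (35), $dB/ds\le-\mu^\alpha/C$. The speed $\|dx/ds\|$ is at most $C\varrho$, and $\|g\|$ lies between two positive multiples of $\mu^\alpha/\varrho$. Hence the arc is admissible.

3. Keep $\psi=0$, so that $B_\psi=0$. For $s\in[0,1]$ put
$$z=z_0+s\varrho,\qquad T=T^*(z)+(1-s)\big(T_1-T^*(z_0)\big).$$
Then $B_t\ge0$, $dT/ds\le-1/C$, and the speed is at most $C\varrho$. By (37),
$$dB/ds\le-\varrho|B_z|-\mu^\alpha B_t/C\le-\varrho\|g\|/C$$
and $\|g\|>\varepsilon(\mu)$. Hence the arc is admissible.

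4. Increase $z$, keeping $\psi=0$ and $T=T^*(z)$. Now $g=(B_z,0,0,0)$, $dB/dz=-\|g\|$ and $\|dx/dz\|\le2$. Since $g=0$ at $z=\zeta$, inequality (37) shows that there is a first point with $\|g\|=\varepsilon(\mu)$, and that it has $z\in(\zeta/2,\zeta)$. The arc ending at this point is admissible.

At the final point we take a null step. Rule (16) replaces $\mu$ by $\|g\|^{1/\kappa}=\tau\mu$.

(d) *Repetition.* The problem is invariant under the map $(z,y_1,y_2,\xi)\mapsto(-z,y_2,y_1,\xi)$. The image of the final point is a starting point for a stage with parameter $\tau\mu$. We can therefore alternate the construction in (c) with its mirror image indefinitely. Along the resulting sequence, $y\to0$, $\xi\to0$ and $|z|\le\zeta$. The stages end alternately with $z>\zeta/2$ and $z<-\zeta/2$, so the sequence does not converge. □

For $\gamma<1$, the multiplier estimate $u_1=U/t^\beta$ in this construction tends to infinity. Thus unbounded estimates do occur under the hypotheses of Theorem 1. The case $\gamma=2/3$, $\kappa=1/2$ shows that the threshold $2/3$ is exact for the update rule of [16] within the class of Theorem 2. For $\gamma=1$ the constraints satisfy the Mangasarian–Fromovitz condition, so within this class a tolerance proportional to $\mu$ does not ensure convergence even under that condition.
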